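# Revising and tracking projective DNF at a linear cost for noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an efficient algorithm that revises a $k$-projective DNF at distance $e$ with $O(ek\log n+(e+1)F)$ mistakes when $F$ labels are false, improving the bound $O((F(e+F)k\log n)^2)$ of Sloan and Szörényi. It extends to shifting targets, which solves their open problem. Under a hardness hypothesis for planted vertex expansion, the exponent of $e$ in the noise term is optimal.

## 1 Introduction

A learner seldom starts from nothing, and its feedback is seldom perfect. Theory revision models the first of these facts. The learner receives a formula that is a few edits away from the truth, and its number of mistakes should depend on the number of edits, however long the formula is. Noise makes this hard to achieve, because one wrong label can contradict a great many correct parts of a long formula at once.

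We study this problem for $k$-projective DNFs, a class introduced by Valiant [13], who learned it with two levels of Littlestone's Winnow [8]. Write $n$ for the number of variables, $e$ for the number of edits and $F$ for the number of false labels. Sloan, Szörényi and Turán [12] revise these formulas with $O(ek\log n)$ mistakes when $F=0$. For $F\ge1$, Sloan and Szörényi [11] give the bound

$$O\big((F(e+F)k\log n)^2\big).$$

We know of no later improvement for this class, although some general methods apply. If $e$ is known, restarting the algorithm of [12] whenever it exceeds its bound costs $O(ek\log n)$ mistakes per false label. Keeping a copy of it for each guess of the false labels [4] takes time exponential in $F$. Weighted Majority [9] over all formulas within distance $e$ makes $O(ek\log n+F)$ mistakes, but takes time $n^{O(ek)}$.

Our main result (Theorem 1) is a deterministic algorithm that makes

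$$O\big(ek\log n+(e+1)F\big)$$

mistakes. It knows neither $e$ nor $F$, and it uses $O(n\binom nk)$ arithmetic operations per trial. The dependence on $F$ falls from quartic to linear, and the cost of a false label no longer involves $n$ or $k$.

Sloan and Szörényi asked for one algorithm that both revises projective formulas and tracks them as they change. Tracking algorithms are known for disjunctions [2] and linear threshold functions [10], but they pay for the whole size of the first target. Theorem 6 gives the requested algorithm. It pays $O(k\log n)$ per edit and tolerates noise as above.

Finally, Theorem 7 shows that no polynomial time algorithm can replace $eF$ in our bound by $e^{1-\varepsilon}F$. This result is conditional: it assumes that a planted problem of Chlamtáč, Dinitz and Makarychev [5] is hard. The two upper bounds are unconditional.

The two-level design is Valiant's, and treating lower-level mistakes as attribute errors follows [12]. Our version of Winnow is essentially that of Auer and Warmuth [2]. The new ingredient is a screening procedure that keeps the unedited parts of the initial formula out of Winnow altogether. It treats them as specialists [7], and it borrows from [11] the idea of dividing an update by the number of parts that share it.

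Section 2 fixes the model. Section 3 contains the algorithms and proofs, and Section 4 lists some remaining questions.

## 2 Preliminaries

Vectors are written in bold, logarithms have base 2, and $n\ge2$. We identify a conjunction with its set of literals. A *projection* is a conjunction of $k\ge 1$ literals on distinct variables. There are $\Pi=2^k\binom nk\le(2n)^k$ projections. A formula

$$\varphi=\rho_1c_1\vee\dots\vee\rho_\ell c_\ell,$$

with projections $\rho_i$ and conjunctions $c_i$ (the *subterms*), is a *$k$-PDNF* if for all $i$ and $\mathbf x$,

$$\rho_i(\mathbf x)=1\quad\Longrightarrow\quad\varphi(\mathbf x)=c_i(\mathbf x).\tag{1}$$

Two terms with the same projection are equivalent, so we take the $\rho_i$ to be distinct. Negation carries all our results over to the dual class $k$-PCNF used in [11].

To edit $\varphi$ into $\psi$, match some terms of $\varphi$ to terms of $\psi$ with the same projection. The costs are as in [11]:

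- a matched pair $\rho c,\rho c'$ costs $|c\oplus c'|$, the size of the symmetric difference;
- an unmatched term of $\varphi$ is *deleted*, at cost 1;
- an unmatched term $\rho c$ of $\psi$ is *added*, at cost $\max(|c|,1)$.

The least total cost is $\operatorname{dist}(\varphi,\psi)$. Composing matchings gives the triangle inequality, and the empty matching gives $\operatorname{dist}(\varphi,\psi)\le(2n+1)\Pi$.

The learner is told $n$, $k$ and an initial $k$-PDNF $\varphi_0$. In trial $t=1,2,\dots$ it sees $\mathbf x_t$, predicts $\hat y_t$, and receives a label $y_t$. It makes a *mistake* if $\hat y_t\ne y_t$. Each trial has a target $k$-PDNF $\varphi_t$, and the label is *false* if $y_t\ne\varphi_t(\mathbf x_t)$. Instances and false labels are chosen adversarially. For a finite run, let $F$ be the number of false labels, and put

$$e=\max_t\operatorname{dist}(\varphi_0,\varphi_t),\qquad Z=\sum_{t\ge1}\operatorname{dist}(\varphi_{t-1},\varphi_t).$$

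Then $e\le Z$. In *revision* all trials have the same target, so $Z=e$. In *tracking* the target may change.

We use one result without proof: Weighted Majority, run over $q$ predictors the best of which makes $M$ mistakes, makes at most $2.41(M+\log q)$ mistakes [9].

## 3 Algorithm and analysis

Section 3.1 describes the subroutines, and Section 3.2 assembles and analyzes the revision algorithm. Section 3.3 treats tracking, and Section 3.4 proves the lower bound.

A subroutine can be asked for its prediction without being affected. It is updated only when it is *given* a trial on which its prediction differs from the label. Only such trials count as its mistakes.

### 3.1 Revising conjunctions—Algorithm RevTerm

Algorithm Winnow$(N)$ keeps $N$ weights, all initially $\delta=1/(2N)$. It predicts 1 if and only if $\mathbf w\cdot\mathbf x\ge1$. After a mistake it changes each $w_i$ with $x_i=1$. If $y=1$, it doubles $w_i$ (a *promotion*). If $y=0$, it replaces $w_i$ by $\max(w_i/2,\delta)$ (a *demotion*).

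A *rule* is a partial Boolean function, and it *applies* to the instances on which it is defined. Algorithm 1 places a list $\mathcal R$ of rules in front of a learner $L$. A rule is suspended after a single error, and it is reinstated gradually as $L$ makes mistakes.

**Algorithm 1** Screen$(\mathcal R,L)$

```
set the penalty p(R) := 0 for every rule R
for each trial (x, y) do
    if some rule that applies to x has penalty 0 then
        let R be the first such rule, and predict R(x)
        if this is a mistake then p(R) := 1
    else
        predict as L does
        if this is a mistake then
            give the trial to L
            let m be the number of rules that apply to x
            for each such rule R do p(R) := max(p(R) - 1/m, 0)
```

For a conjunction $c$, algorithm RevTerm$(c)$ is the following instance of Screen. Each literal $z\in c$ gives a rule, which applies when $z(\mathbf x)=0$ and has value 0. The learner $L$ runs Winnow$(2n)$ with one input $1-z(\mathbf x)$ for each of the $2n$ literals $z$, and with label $1-y$. It outputs the complement of Winnow's prediction.

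### 3.2 Algorithm ScreenPDNF

The algorithm has an integer parameter $J\ge1$. For revision $J=1$, and larger values are needed only for tracking.

A *unit* consists of a projection and a copy of RevTerm. There are two kinds.

- Each term $\rho c$ of $\varphi_0$ has an *old unit*, with projection $\rho$, running RevTerm$(c)$. It is *awake* when $\rho(\mathbf x)=1$.
- For each projection $\rho$ and each $0\le j<J$ there is a *blank unit* $(\rho,j)$, running RevTerm$(\emptyset)$. It is awake when $\rho(\mathbf x)=1$ and the overall algorithm has made at least $j$ mistakes in earlier trials.

The number of units is $N\le(J+1)\Pi$.

**Algorithm 2** ScreenPDNF$(\varphi_0,J)$

Run Screen$(\mathcal R,L)$ with the following choices.

1. Each term $\rho c$ of $\varphi_0$ gives a rule, which applies when $\rho(\mathbf x)=1$ and has value $c(\mathbf x)$.
2. To predict, $L$ sets $v_U$ to the prediction of unit $U$ if $U$ is awake, and to 0 otherwise. It outputs the prediction of a top-level Winnow$(N)$ on $\mathbf v$.
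3. When $L$ is given a trial, it gives $(\mathbf v,y)$ to the top-level Winnow and $(\mathbf x,y)$ to every awake unit.

**Theorem 1** *Let the target be a $k$-PDNF $\varphi$ with $\operatorname{dist}(\varphi_0,\varphi)=e$, and let $F$ labels be false. Then ScreenPDNF$(\varphi_0,1)$ makes*

$$O\big(ek\log n+(e+1)F\big)$$

*mistakes. It uses $O(n\binom nk)$ arithmetic operations per trial.*

We first analyze Screen and Winnow, then deduce bounds for the two levels, and then return to Theorem 1. The lemmas allow shifting targets so that they can be reused in Section 3.3.

**Lemma 2** *In a run of Screen$(\mathcal R,L)$ with at most $F$ false labels, suppose that all but at most $d$ rules are designated as sound, and that a sound rule agrees with the current target whenever it applies. Let $M_L$ be the number of mistakes made while following $L$, and let $G$ be the number of these in which some sound rule applies. Then the total number $M$ of mistakes and the number $G$ satisfy*

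$$M\le2M_L+d+F,\qquad G\le2(d+1)F.$$

**Proof:** A sound rule errs only on a false label, so following sound rules causes at most $F$ mistakes.

Consider the sum of the penalties of the other rules. It starts at 0 and never exceeds $d$. It rises by 1 whenever following one of these rules causes a mistake. It falls only at a mistake of $L$, and then by at most 1. These rules therefore cause at most $d+M_L$ mistakes, which proves the first inequality.

A *suspension* of a rule lasts from the time its penalty is set to 1 until the penalty returns to 0 or the run ends. Sound rules undergo at most $F$ suspensions in total. Charge $1/m$ to a suspension each time the last line of Algorithm 1 is applied to its rule. The charges before the last one sum to less than 1, so each suspension is charged less than 2.

In a trial counted by $G$, some number $g\ge1$ of sound rules apply, and all of them are suspended. Since $m\le g+d$, together they are charged

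$$\frac gm\ge\frac g{g+d}\ge\frac1{d+1}.$$

Hence $G/(d+1)\le2F$. □

The next lemma is a form of the tracking bound of [2]. We include its short proof.

**Lemma 3** *In a run of Winnow$(N)$, let $D_0=\emptyset,D_1,D_2,\dots$ be any sets of indices, and let $I=\sum_t|D_t\setminus D_{t-1}|$. Put $s_t=\sum_{i\in D_t}x_{t,i}$ and*

$$a_t=\begin{cases}s_t&\text{if }y_t=0,\\ \max(1-s_t,0)&\text{if }y_t=1.\end{cases}$$

*If $A$ is the sum of $a_t$ over Winnow's mistakes, then there are at most $5(I\log(4N)+A)$ mistakes.*

**Proof:** Let there be $M^+$ promotions and $M^-$ demotions. Every weight stays in $[\delta,2)$. A promotion raises the total weight by less than 1. A demotion lowers each affected weight by at least $(w_i-\delta)/2$, so it lowers the total by at least $(1-N\delta)/2=1/4$. The total never falls below its initial value, and thus $M^-\le4M^+$.

Let $\Phi=\sum_{i\in D_t}\log(2/w_i)$. This potential starts at 0 and is nonnegative. Inserting an index raises it by at most $\log(4N)$, and removing one lowers it. A promotion lowers it by $s_t\ge1-a_t$, and a demotion raises it by at most $a_t$. Hence $M^+\le I\log(4N)+A$. □

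**Corollary 4** *Suppose RevTerm$(c_0)$ is given trials with target conjunctions $c_1,c_2,\dots$, where $\sum_t|c_t\oplus c_{t-1}|\le\zeta$, and at most $F$ labels are false. Then it makes at most*

$$11\zeta\log(8n)+31(\zeta+1)F$$

*mistakes.*

**Proof:** Let $K=\bigcap_{t\ge0}c_t$, and designate as sound the rules of the literals in $K$. Put $D_t=c_t\setminus K$ for $t\ge1$. Each literal of $c_0\setminus K$ is deleted at least once, so

$$d=|c_0\setminus K|\le\zeta,\qquad I\le|c_0\setminus K|+\sum_t|c_t\setminus c_{t-1}|\le\zeta.$$

In particular $|D_t|\le\zeta$.

Consider a mistake of the inner Winnow. If the label is false, then $a_t\le\zeta+1$. If it is correct and $c_t(\mathbf x_t)=1$, then no literal of $D_t$ is false, so $a_t=0$. If it is correct and $c_t(\mathbf x_t)=0$, then $a_t\le1$. Equality requires a false literal in $K$, and then a sound rule applies.

By Lemma 2, $A\le(\zeta+1)F+G\le3(\zeta+1)F$. Lemmas 2 and 3 now bound the number of mistakes by $10\zeta\log(8n)+30(\zeta+1)F+\zeta+F$. □

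**Lemma 5** *Suppose that $\varphi_t\ne\varphi_{t-1}$ only in trials preceded by fewer than $J$ mistakes. Then ScreenPDNF$(\varphi_0,J)$ makes*

$$O\big(Z(k\log n+\log J)+(Z+1)F\big)$$

*mistakes.*

**Proof:** Fix a cheapest matching from $\varphi_{t-1}$ to $\varphi_t$ for each $t$. A *life* is a maximal chain of matched terms. It has a fixed projection, and it begins either in $\varphi_0$ or with an addition. Call a life *quiet* if it begins in $\varphi_0$ and its term is never changed or deleted. By (1), we may designate the rules of the quiet lives as sound. Every other life accounts for at least 1 of the total cost $Z$. So there are at most $Z$ other lives, and Lemma 2 applies with $d=Z$.

We assign a unit to each life $\lambda$ that is not quiet. If $\lambda$ begins in $\varphi_0$, it gets the old unit of its term. If it begins with an addition in $\varphi_t$ and has projection $\rho$, it gets the blank unit $(\rho,j)$, where $j<J$ is the number of mistakes before trial $t$. This blank unit has been given no earlier trial. Indeed, such a trial would be a mistake preceded by at least $j$ others, making $j+1$ mistakes before trial $t$.

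In both cases the unit is in its initial state when the life begins. During the life it is awake exactly when its projection is satisfied. By (1), on every trial it is given during the life, the target $\varphi_t$ agrees with the current subterm of $\lambda$.

Let $\zeta_\lambda$ count the literal changes during $\lambda$, including the literals present at its addition if it was added. Then $\sum_\lambda\zeta_\lambda\le Z$ and $\sum_\lambda(\zeta_\lambda+1)\le2Z$. Restricting to the trials given to a unit cannot increase the total change of its subterm. By Corollary 4, the total number $W$ of mistakes made by the assigned units during their lives satisfies

$$W\le11Z\log(8n)+62ZF.\tag{2}$$

Now apply Lemma 3 to the top-level Winnow. For $t\ge1$, let $D_t$ consist of the units assigned to the non-quiet lives present in $\varphi_t$. Then $I\le Z$. Consider a mistake of this Winnow, and recall that the trial is given to all awake units.

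- If $y_t=0$, each unit counted by $a_t$ is awake and predicts 1. It therefore makes a mistake counted by $W$.
- If $y_t=1$, then $a_t\le1$. Suppose that $a_t=1$ and the label is correct. Some term of $\varphi_t$ is satisfied. If its life is quiet, a sound rule applies and the trial is counted by $G$. Otherwise its unit is awake and predicts 0, which is a mistake counted by $W$.

Consequently, by (2) and Lemma 2,

$$A\le W+F+G\le11Z\log(8n)+65(Z+1)F.$$

Lemmas 2 and 3 bound the number of mistakes by $10(Z\log(4N)+A)+Z+F$. Since $N\le(J+1)(2n)^k$, the lemma follows. □

**Proof of Theorem 1:** The target changes only from $\varphi_0$ to $\varphi_1$, before any mistake. Lemma 5 with $J=1$ and $Z=e$ gives the mistake bound.

An instance satisfies exactly $\binom nk$ projections. So at most $\binom nk$ top-level rules apply, and at most $2\binom nk$ units are awake. Each needs $O(n)$ operations, and nothing else is read or changed in the trial. □

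All numbers involved have $n^{O(k)}$ bits. The weights are $\delta$ times powers of 2, and the denominator of a penalty divides $\operatorname{lcm}(1,\dots,|\mathcal R|)$.

### 3.3 Shifting targets—Algorithm TrackPDNF

Lemma 5 charges $Z+1$ for a false label, and $Z$ may grow without limit over a long run. Restarts reduce this charge to $O(e+1)$.

Let $C$ be a sufficiently large absolute constant. For an integer $E\ge1$, put $J_E=\lceil CEk\log n\rceil$. The learner $L_E$ runs ScreenPDNF$(\varphi_0,J_E)$ and starts it afresh after every $J_E$ mistakes. Algorithm TrackPDNF runs $L_E$ on all trials for each power of two $E\le2(2n+1)\Pi$, and combines their predictions by Weighted Majority.

**Theorem 6** *For every sequence of $k$-PDNF targets, TrackPDNF makes*

$$O\big((Z+1)k\log n+(e+1)F\big)$$

*mistakes. It takes time $n^{O(k)}$ per trial and needs no knowledge of $Z$, $e$ or $F$.*

**Proof:** Let $E$ be the least power of two with $E\ge\max(e,1)$. The restarts of $L_E$ divide the run into phases. For a given phase, let $F'$ be its number of false labels, and let $Z'$ be the total shift between its consecutive trials.

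The fresh copy of ScreenPDNF sees a total shift of at most $e+Z'$. Every trial of the phase is preceded by fewer than $J_E$ of its mistakes, so Lemma 5 applies. Also $\log J_E=O(k\log n+\log C)$. Thus, if $Z'\le E$ and $F'\le k\log n$, the phase contains at most

$$C_1E(k\log n+\log C)$$

mistakes, where $C_1$ does not depend on $C$. Choosing $C>C_1(1+\log C)$ makes this less than $J_E$.

Every completed phase therefore has $Z'>E$ or $F'>k\log n$. So $L_E$ makes at most

$$J_E\left(1+\frac ZE+\frac F{k\log n}\right)=O\big((E+Z)k\log n+EF\big)$$

mistakes. Now use $E\le2e+1$ and $e\le Z$. There are $O(k\log n)$ learners, so Weighted Majority preserves the bound. Each learner has $n^{O(k)}$ units, which gives the running time. □

### 3.4 The cost of a false label

We use the random model of [5, Section 2]. Fix integers $h'>h\ge2$, let $b\to\infty$, and put $\nu=b^{h'}$ and $r=\lceil\log\nu\rceil$. An input assigns to each of $\nu$ vertices a list of $r$ elements of a set $V$ of size $b^h$.

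- In the *uniform* case, all entries are independent and uniform in $V$.
- In the *planted* case, choose a random set $S$ of $b^h$ vertices and a random set $B\subseteq V$ of size $b$. The vertices in $S$ draw their entries uniformly from $B$, and the others draw from $V$ as before.

**Hypothesis** *For every $h\ge 2$ there is an $h'>h$ such that no randomized polynomial time test identifies each of the two cases with probability at least $2/3$ for all large $b$.*

The algorithm of [5] exploits the planted set when $h'<h^2$, and the log-density heuristic of [3, 5] predicts hardness when $h'>h^2$. The hypothesis asks for hardness only at some $h'$. It is an analogue, for lists of logarithmic length, of Conjecture 1.5 in [5], and we do not claim that it follows from that conjecture. A related assumption is used in [1].

**Theorem 7** *Assume the hypothesis, and fix $k\ge1$, $C\ge1$ and $0<\varepsilon<1$. No randomized polynomial time algorithm revises $k$-PDNFs with at most*

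$$C\big(e\log n+e^{1-\varepsilon}F\log^Cn\big)$$

*expected mistakes on all sequences with $e\ge1$. This holds even when $\varphi_0$ is empty.*

**Proof:** Suppose such an algorithm exists. As in [6], we use it to tell structured labels from random ones.

Let $H$ be the binary entropy function. Choose $\theta\in(0,1/2)$ and positive integers $g,j$ such that

$$H(\theta)\le\frac1{1000C},\qquad \exp(-gH(\theta))\le\frac\theta{10},\qquad j>\frac1\varepsilon.$$

Put $h=gj$, and take $h'$ from the hypothesis. Let $q=b^j$ and identify $V$ with $[q]^g$, so that each list becomes a list of $gr$ digits from $[q]$.

*The test.* There are $T=2q$ trials, one for each pair $(i,y)\in[q]\times\{0,1\}$, presented in uniformly random order. Trial $(i,y)$ has label $y$. The instances have three kinds of variables.

1. Each vertex $u$ has a variable, which is 1 exactly in the trials that $u$ *marks*. Independently for each digit $i$ in its list, $u$ tosses a fair coin. On heads it marks $(i,0)$. On tails it marks $(i',1)$ for a fresh uniform $i'\in[q]$.
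2. Cut the sequence of trials into blocks of length $\ell=\lfloor(\log\nu)/H(\theta)\rfloor$, the last possibly shorter. For every set of at most $\theta\ell$ positions within a block, there is an *auxiliary* variable that is 1 exactly at those positions. Each block contributes at most $2^{H(\theta)\ell}\le\nu$ variables.
3. There are $k-1$ variables that are always 1.

For large $b$, the number of variables is $n\le\nu^2$. The test runs the learner from the empty formula, and answers "planted" if it makes fewer than $q/8$ mistakes. This takes polynomial time.

*The uniform case.* The marks are independent and uniform over the $T$ pairs. Their positions in the sequence are therefore independent and uniform, whatever the order of the pairs. Hence the instance sequence is independent of the label sequence, which is a uniformly random balanced string.

In each of the first $\lfloor q/2\rfloor$ trials, both labels have conditional probability at least $1/3$ given the learner's view. The number of mistakes thus dominates a binomial variable with parameters $\lfloor q/2\rfloor$ and $1/3$. It is at least $q/8$ with probability $1-o(1)$.

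*The planted case.* Fix $e_1=\lceil H(\theta)T/r\rceil$ vertices of $S$, independently of the marking. Each of their $e_1gr$ digits marks a given positive trial with probability $1/T$, independently. That trial is missed by all of them with probability at most $\exp(-gH(\theta))\le\theta/10$. By Markov's inequality, with probability at least $19/20$ at most $\theta T$ positive trials are missed. Condition on this event.

Within each block, split the missed trials into sets of size at most $\lfloor\theta\ell\rfloor$. This covers exactly the missed trials, using at most

$$\left\lceil\frac T\ell\right\rceil+\frac{\theta T}{\lfloor\theta\ell\rfloor}=(2+o(1))\frac{H(\theta)T}{\log\nu}$$

auxiliary variables. Together with the variables of the $e_1$ chosen vertices, this gives $e\le8H(\theta)q/\log\nu$ variables for large $b$.

Conjoin each of them with the $k-1$ constant variables, and let $\varphi$ be the disjunction of the resulting projections. This is a $k$-PDNF with empty subterms, at distance $e$ from the empty formula. It is 1 on every positive trial. It can be 1 on $(i,0)$ only if $i$ is a digit of an element of $B$. With $\varphi$ as the target, we therefore have $F\le gb=gq^{1/j}$.

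Since $e\le q$ and $\log n=O(\log q)$, the expected number of mistakes is at most

$$16CH(\theta)q+Cg\,q^{1-\varepsilon+1/j}\log^Cn\le\frac q{50}$$

for large $b$. By Markov's inequality again, the test fails with probability at most $1/20+8/50<1/3$. This contradicts the hypothesis. □

## 4 Concluding remarks and open problems

Projective DNFs and CNFs can be revised and tracked efficiently at a cost of $O(k\log n)$ mistakes per edit and $O(e+1)$ mistakes per false label. The size of the initial formula enters neither cost. Lemma 2 uses no property of projections, so it may be useful for other classes whose formulas split into separately checkable rules.

Theorem 7 settles the exponent of $e$ only under an average-case hypothesis, and only for algorithms whose noise-free term is $O(e\log n)$. It leaves room for a cost such as $e/\log e$ per false label. We do not know whether that cost is attainable, or whether the lower bound follows from a standard cryptographic assumption. It would also be useful to obtain the bound of Theorem 6 with the smaller running time of Theorem 1.
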